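\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithmic}

\newcommand{\OPT}{{\bf OPT}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sse}{\subseteq}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Non-Monotone Submodular Maximization over $p$-Systems:\\
A Short Proof and a Better Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta, Roth, Schoenebeck and Talwar \emph{(WINE '10)} showed that a
non-negative submodular function can be maximized over a
$p$-independence system to within a factor of $(1+\alpha)(p+2+1/p)$,
where $\alpha$ is the ratio available for the unconstrained problem.
The known proofs of this theorem and its improvements add something to
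the analysis of the monotone case: an unconstrained maximization
subroutine, a sampling argument, or a scheme for charging several
solutions to one another.

\medskip
We give a proof that needs none of these. The classical analysis of the
greedy algorithm does not need the set it compares against to be
feasible. We apply it once, on two copies of the ground set, comparing
against two copies of the optimum. A one-line count then gives the ratio
$2p+2$, which beats the original bound for every $\alpha\geq1$. The
algorithm is the known twin greedy algorithm, and the contribution is
its analysis.

\medskip
Separately, we show that running greedy repeatedly with prices on the
elements gives a deterministic $(p+2+1/p+\epsilon)$-approximation. To
our knowledge, this is the first ratio of the form $p+O(1)$ for general
$p$-systems.
\end{abstract}

\section{Introduction}

We revisit the problem of maximizing a non-negative submodular function
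$f$, with $f(\emptyset)=0$, over a $p$-independence system on $n$
elements. The main theorem of Gupta et al.~\cite[Theorem~3.3]{GRST}
gives a $(1+\alpha)(p+2+1/p)$-approximation in time $\mathrm{poly}(n,p)$,
using an $\alpha$-approximation for unconstrained maximization. From a
single lemma about the greedy algorithm, we derive the following:
\begin{itemize}
\item A short, self-contained proof of that theorem in a stronger form
  (Section~\ref{sec:main}). The ratio is $2p+2$, and the algorithm is
  deterministic, makes $O(n^2)$ oracle queries, and does not need to
  know~$p$.
\item A deterministic $(p+2+1/p+\epsilon)$-approximation in time
  $\mathrm{poly}(n,p,1/\epsilon)$ (Section~\ref{sec:prices}). Up to the
  $\epsilon$, this removes the factor $1+\alpha$ altogether.
\end{itemize}
A reader who wants only the short proof needs just the definitions in
\S\ref{sec:prelim} and Section~\ref{sec:main}.
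Appendix~\ref{sec:repeated} checks that the lemma also gives the original
bound for the algorithm of~\cite{GRST}. We do not treat the knapsack and
secretary results of that paper.

\subsection{Our Main Ideas}

Two facts underlie the greedy algorithms for this problem. Let $C^*$ be
an optimal solution. First, the greedy set $S$ satisfies
$f(S\cup C^*)\leq(p+1)f(S)$. Second, disjoint sets $A,B$ satisfy
$f(C^*)\leq f(A\cup C^*)+f(B\cup C^*)$. So one would like two disjoint
greedy sets. The difficulty is that each deprives the other of some
elements of $C^*$, and earlier proofs spend their effort on bounding the
\emph{value} of these elements.

We only have to \emph{count} them. The first fact holds for any
constraint and any comparison set, provided that a feasible set of size
$k$ blocks at most $pk$ elements of the comparison set. Regard the pair
$(A,B)$ as one set, and compare it with the infeasible pair $(C^*,C^*)$.
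When $A$ takes an element of $C^*$, it blocks that element for $B$. But
the element also uses up one of the $p|A|$ blockings that $A$ is allowed
on its own side. The two effects cancel, so the first fact holds for
pairs with the same~$p$.

For the better ratio, we replace disjointness by a softer device: an
element's price rises when greedy picks it and falls otherwise. Each
element is then picked in at most about a $1/(p+1)$ fraction of the
runs, and the error terms caused by the prices telescope.

\subsection{Related Work}

\emph{The Greedy Algorithm.} Its analysis on $p$-systems is due to
Jenkyns~\cite{Jen} and Korte and Hausmann~\cite{KH} for linear functions;
for monotone submodular functions see Fisher, Nemhauser and
Wolsey~\cite{FNW} and Calinescu et al.~\cite{CCPV}.
Lemma~\ref{lem:greedy} and the count~\eqref{eq:count} are this classical
argument, stated with only the hypotheses it needs. Copying the ground
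set is the standard way to encode allocation problems (see,
e.g.,~\cite{CCPV}).

\medskip
\emph{Repeated Greedy.} Lee et al.~\cite{LMNS} used disjoint solutions to
handle non-monotone functions under matroid constraints. Gupta et
al.~\cite{GRST} build such solutions greedily, one after another, and run
an unconstrained maximization algorithm~\cite{FMV} inside each. The
analysis was sharpened to about $2p$ by Mirzasoleiman et al.~\cite{MBK}
and to $p+O(\sqrt p)$ by Feldman, Harshaw and Karbasi~\cite{FHK17}.

\medskip
\emph{Simultaneous Greedy.} Two solutions are grown together by
Amanatidis et al.~\cite{AKS} and by Kuhnle~\cite{Kuh}. The work closest to
Section~\ref{sec:main} is that of Han, Cao, Cui and Wu~\cite{HCCW}: the
algorithm we analyze is their TwinGreedy. They prove the ratio $4$ for
matroids, and $2p+2+\epsilon$ for a thresholded variant on $p$-systems.
Their proof classifies the optimum into six subsets, constructs two
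charging maps, and proves an inequality for each subset. Feldman, Harshaw
and Karbasi~\cite{FHK20} grow more solutions to get $(1+\sqrt{p+2})^2$;
they track a subset of the optimum for each solution and each iteration.
Han et al.~\cite{HCZ} combine the charging maps with random discarding to
get $(1+\sqrt p)^2$, and the exact ratio $2p+2$ is a special case of their
Theorem~1.

\medskip
\emph{The Additive Term.} No algorithm with polynomially many queries
achieves a ratio of $p+\frac12-\epsilon$, while $p+2+1/p$ is known for the
subclass of $p$-extendible systems~\cite{FHK17,FHK20}. Feldman et
al.~\cite{FHK20} asked whether general $p$-systems require an additive
term of order $\sqrt p$. A recent random-order streaming algorithm of
Aggarwal~\cite{Agg} achieves $p+(1+o(1))\log p$, which for large $p$ is
the best earlier ratio that we know of, even offline.
Section~\ref{sec:prices} reduces the additive term to a constant. It uses
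multiplicative weight updates (see~\cite{AHK}) and a lemma of Buchbinder
et al.~\cite{BFNS}, which we reprove.

\subsection{Preliminaries}
\label{sec:prelim}

All ground sets are finite. Write $S+e$ for $S\cup\{e\}$, and call
$g_S(e):=g(S+e)-g(S)$ the \emph{gain} of $e$. A real-valued set function
$g$ is \emph{submodular} if $g(S\cap T)+g(S\cup T)\leq g(S)+g(T)$ for all
$S,T$. Such a function has $g_S(e)\leq g_X(e)$ whenever $X\sse S$ and
$e\notin S$, and hence $g(S\cup C)-g(S)\leq\sum_{e\in C}g_S(e)$.

\medskip\noindent
\textbf{Independence Systems.} Let $\I$ be a non-empty family of subsets
of $\Omega$, called \emph{independent}, that is closed under taking
subsets. A \emph{basis} of $Y\sse\Omega$ is a maximal independent subset
of $Y$. For $p\geq1$, we call $\I$ a \emph{$p$-system} if $|Z|\leq p|X|$
whenever $X$ is a basis of some set $Y$ and $Z\sse Y$ is independent.
Restricting a $p$-system to a subset of $\Omega$ gives a $p$-system.

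Throughout, $\I$ is a $p$-system, $n=|\Omega|$, and $f$ is non-negative
and submodular with $f(\emptyset)=0$. Both $f$ and $\I$ are given by
oracles. We fix $C^*\in\I$ of maximum value $f(C^*)=\OPT$.

\section{Submodular Maximization subject to a $p$-System}
\label{sec:main}

Let $\F$ be any family of sets with $\emptyset\in\F$. Say that $X\in\F$
\emph{blocks} an element $e$ if $X+e\notin\F$. The algorithm
Greedy$(g,\F)$ starts from $S=\emptyset$ and keeps adding an unblocked
element of largest gain $g_S(e)$, as long as there is one with positive
gain.

\begin{lemma}
\label{lem:greedy}
Let $g$ be submodular with $g(\emptyset)=0$. Let $C$ be a set, not
necessarily in $\F$, such that every $X\in\F$ blocks at most $p|X|$
elements of $C$. Then $S=\mathrm{Greedy}(g,\F)$ satisfies
$g(S\cup C)\leq(p+1)\,g(S)$.
\end{lemma}

\begin{proof}
Let $\delta_1,\delta_2,\ldots>0$ be the gains of the greedy steps. Given
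$t>0$, let $X$ be the greedy set at the first moment when no unblocked
element has gain more than $t$. If $g_S(e)>t$ then $g_X(e)>t$ by
submodularity, so $X$ blocks $e$. Each of the $|X|$ steps so far gained
more than $t$, and so
\[
  |\{e\in C: g_S(e)>t\}|\ \leq\ p|X|\ \leq\ p\,|\{i:\delta_i>t\}|.
\]
Integrating over $t>0$ gives
$\sum_{e\in C}\max\{g_S(e),0\}\leq p\sum_i\delta_i=p\,g(S)$. The left
side is at least $g(S\cup C)-g(S)$.
\end{proof}

In a $p$-system the hypothesis holds with something to spare: for
$X,C\in\I$,
\begin{equation}
\label{eq:count}
  X\text{ blocks at most }\ p|X|-|C\cap X|\ \text{ elements of }C.
\end{equation}
Indeed, if $D$ is the set of these elements, then $X$ is a basis of
$X\cup D$, which contains the independent set $(C\cap X)\cup D$ of size
$|C\cap X|+|D|$.

Now take two disjoint copies of $\Omega$, and write a subset of their
union as a pair $(A,B)$ with $A,B\sse\Omega$. The algorithm
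(Figure~\ref{fig:twin}) is one run of Greedy on this ground set. Its
objective $g$ is a sum of submodular functions, and hence submodular.

\begin{figure}[ht]
\hrule\medskip
\begin{algorithmic}[1]
\STATE \textbf{let} $g(A,B):=f(A)+f(B)$ and
  $\F:=\{(A,B): A,B\in\I,\ A\cap B=\emptyset\}$
\STATE $(A,B)\gets$ Greedy$(g,\F)$
\RETURN the better of $A$ and $B$
\end{algorithmic}
\medskip\hrule
\caption{TwinGreedy~\cite{HCCW}, written as a single greedy run}
\label{fig:twin}
\end{figure}

\begin{theorem}
\label{thm:main}
TwinGreedy returns an independent set of value at least $\OPT/(2p+2)$.
\end{theorem}

\begin{proof}
A pair $(A,B)\in\F$ blocks the first copy of $e$ only if $A$ blocks $e$
in $\I$ or $e\in B$, and symmetrically for the second copy.
By~\eqref{eq:count}, the number of elements of $(C^*,C^*)$ that it blocks
is therefore at most
\[
  \bigl(p|A|-|C^*\cap A|+|C^*\cap B|\bigr)
  +\bigl(p|B|-|C^*\cap B|+|C^*\cap A|\bigr)\ =\ p\,(|A|+|B|).
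\]
So Lemma~\ref{lem:greedy} applies with $C=(C^*,C^*)$, and the greedy pair
satisfies
\[
  f(C^*)\ \leq\ f(A\cup C^*)+f(B\cup C^*)\ \leq\ (p+1)\bigl(f(A)+f(B)\bigr).
\]
The first inequality holds because $f$ is submodular and non-negative,
and $(A\cup C^*)\cap(B\cup C^*)=C^*$.
\end{proof}

The algorithm takes at most $n$ steps of $O(n)$ queries each. Since
$2p+2<(1+\alpha)(p+2+1/p)$ for every $\alpha\geq1$, this proves the
guarantee of~\cite{GRST} for all $p$ and $\alpha$.

Lemma~\ref{lem:greedy} and~\eqref{eq:count} are what one needs for
\emph{monotone} functions already, so the two displays in the last proof
are the whole cost of non-monotonicity. Compared with repeated greedy, we
have dispensed with the unconstrained algorithm and its analysis.
Compared with the earlier analyses of simultaneous greedy, the first
display replaces the classification of the optimum and the charging
between solutions. It holds for every feasible pair, so the order in which
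$A$ and $B$ received their elements plays no part in it.

\section{A Better Ratio Using Prices}
\label{sec:prices}

Lemma~\ref{lem:greedy} allows $g$ to take negative values. Hence it
applies to the submodular function $f-c$, where $c(S)=\sum_{e\in S}c(e)$
is the total price of $S$. We use prices to keep any one element from
being chosen often, which helps for the following reason.

\begin{lemma}[cf.\ {\cite[Lemma~2.2]{BFNS}}]
\label{lem:freq}
If each element lies in at most $m$ of the sets $S_1,\ldots,S_T$, then
$\sum_i f(S_i\cup C^*)\geq(T-m)f(C^*)$.
\end{lemma}

\begin{proof}
While two of the sets are incomparable, replace them by their union and
intersection. This preserves the number of sets containing each element,
and by submodularity it does not increase the sum. It strictly increases
$\sum_i|S_i|^2$, so the process ends with a chain. The non-empty sets of a
chain share an element, so there are at most $m$ of them. They contribute
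non-negative terms, and each empty set contributes $f(C^*)$.
\end{proof}

Discard the elements $e$ with $\{e\}\notin\I$, and let
$M=\max_e f(\{e\})\leq\OPT$. We may assume that some element remains and
that $M>0$, since otherwise $\emptyset$ is optimal. The algorithm is given
in Figure~\ref{fig:prices}.

\begin{figure}[ht]
\hrule\medskip
\begin{algorithmic}[1]
\STATE \textbf{let} $q\gets1/(p+1)$, \ $T\gets\lceil\eta^{-2}\ln(3n)\rceil$,
  \ and $c_1(e)\gets M/n$ for all $e$
\FOR{$i=1$ to $T$}
\STATE $S_i\gets$ Greedy$(f-c_i,\I)$
\STATE $c_{i+1}(e)\gets c_i(e)\cdot\bigl(1+\eta(\mathbf{1}[e\in S_i]-q)\bigr)$
  for all $e$
\ENDFOR
\RETURN the set $S_i$ with largest $f(S_i)$
\end{algorithmic}
\medskip\hrule
\caption{Priced-Greedy$(\eta)$}
\label{fig:prices}
\end{figure}

\begin{theorem}
\label{thm:prices}
For $0<\eta\leq\frac12$, Priced-Greedy returns an independent set of value
at least $\bigl(\frac{p}{(p+1)^2}-2\eta\bigr)\OPT$.
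\end{theorem}

\begin{proof}
Prices stay positive, so Lemma~\ref{lem:greedy} and~\eqref{eq:count} give
$f(S_i)-c_i(S_i)\geq q\,\bigl(f(S_i\cup C^*)-c_i(\Omega)\bigr)$. By the
update rule,
$c_i(S_i)-q\,c_i(\Omega)=\bigl(c_{i+1}(\Omega)-c_i(\Omega)\bigr)/\eta$.
Summing over $i$ and using $c_1(\Omega)=M$, we get
\begin{equation}
\label{eq:telescope}
  \sum_{i=1}^T f(S_i)\ \geq\ q\sum_{i=1}^T f(S_i\cup C^*)-\frac{M}{\eta}.
\end{equation}

Next, suppose that an element $e$ is picked in $m_e$ of the runs. Its
price rises only when it is picked, which requires
$c_i(e)<f(\{e\})\leq M$. So its price never exceeds $2M$. Since
$\ln(1+x)\geq x-x^2$ for $|x|\leq\frac12$,
\[
  \eta(m_e-qT)-\eta^2T\ \leq\ \ln\frac{c_{T+1}(e)}{c_1(e)}
  \ \leq\ \ln(2n)\ \leq\ \eta^2T.
\]
Thus $m_e\leq(q+2\eta)T$ for every $e$. Now apply Lemma~\ref{lem:freq}
to~\eqref{eq:telescope} and divide by $T$. As $T\geq\eta^{-2}$,
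$M\leq\OPT$ and $q\leq\frac12$,
\[
  \max_i f(S_i)\ \geq\ q(1-q-2\eta)\,\OPT-\eta\,\OPT
  \ \geq\ \bigl(q(1-q)-2\eta\bigr)\OPT.
\]
Finally, $q(1-q)=p/(p+1)^2$.
\end{proof}

Let $R=p+2+1/p$ and $0<\epsilon\leq1$. Choosing
$2\eta=\frac1R-\frac1{R+\epsilon}$ gives an $(R+\epsilon)$-approximation
from $O(p^4\epsilon^{-2}\log(3n))$ greedy runs. By the lower bound
of~\cite{FHK17}, this ratio is within an additive constant of the best
possible with polynomially many queries.

\appendix

\section{Proof for the Repeated Greedy Algorithm}
\label{sec:repeated}

The algorithm of~\cite{GRST} has $p+1\geq2$ rounds. Round $i$ computes a
greedy set $S_i$ among the elements not chosen earlier, and then a set
$S_i'\sse S_i$ with $\alpha f(S_i')\geq\max_{Z\sse S_i}f(Z)$. The best of
all these sets is returned. As everywhere above, Greedy stops when no gain
is positive.\footnote{The description in~\cite{GRST} lets greedy continue
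through negative gains, and remarks that one may stop instead. Stopping is
in fact needed for the greedy lemma. Take the partition matroid with groups
$\{a,c\}$ and $\{b\}$, and
$f(S)=2\cdot\mathbf{1}[a\in S,\,b\notin S]+\mathbf{1}[c\in S]$. Without
stopping, greedy ends at $S=\{a,b\}$, where $f(S)=0$ but $f(S+c)=1$.}
The following argument is the one that \cite[Section~2]{GRST} uses for a
cardinality constraint.

\begin{proposition}
This algorithm has ratio at most $2p+2+\alpha\leq(1+\alpha)(p+2+1/p)$.
\end{proposition}

\begin{proof}
The independent set $C=C^*\setminus S_1$ lies in the ground sets of both of
the first two rounds, and $S_1\cap S_2=\emptyset$. By submodularity and
non-negativity, followed by Lemma~\ref{lem:greedy} and~\eqref{eq:count},
\begin{align*}
  f(C^*)\ \leq\ f(C^*\cap S_1)+f(C)
  &\ \leq\ f(C^*\cap S_1)+f(S_1\cup C)+f(S_2\cup C)\\
  &\ \leq\ \alpha f(S_1')+(p+1)\bigl(f(S_1)+f(S_2)\bigr).
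\end{align*}
If the unconstrained algorithm is randomized, the same bound holds in
expectation.
\end{proof}

\end{document}
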